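\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\LTL}{\ensuremath{\mathtt{LTL}}}
\newcommand{\Xo}{\mathsf{X}}
\newcommand{\Fo}{\mathsf{F}}
\newcommand{\Go}{\mathsf{G}}
\newcommand{\Uo}{\mathbin{\mathsf{U}}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\exend}{\hfill$\lozenge$}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{\textsc{On Periodic Time Granularities\\ in Linear Temporal Logic:\\ A Complexity Dichotomy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic time granularity can be modeled by a \emph{clock}: a proposition that holds exactly at the multiples of an integer period.
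This paper studies \LTL{} satisfiability when the formula and a pattern of divisibility constraints among the clocks are fixed, and the input consists only of the periods, in binary.
If every clock is incomparable with at most one other in the pattern, the periods can be replaced in polynomial time by bounded ones.
For every other pattern, there is a formula without \emph{next} whose problem is PSPACE-complete.
In particular, predicting the behavior of one fixed finite automaton driven by three clocks is PSPACE-complete.
For formulas that mention only clocks, the problem lies in the polynomial hierarchy, and each level is reached by some formula with three clocks.
Hence short Presburger sentences remain hard for every level when addition is removed, leaving only order and three divisibility predicates.
\end{abstract}

\section{Introduction and motivation}

Specifications in linear temporal logic (\LTL) often combine several \emph{time granularities}: one event occurs every minute, another every week, a third every year.
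The logical structure of such a specification may be small while its numbers are large.
Furia and Spoletini~\cite{FS09} asked when metric information can be \emph{relaxed}, so that the cost of deciding satisfiability no longer reflects the size of these numbers.
Systems with heterogeneous granularities were their intended application.

The present paper answers this question for periodic granularities with a common origin.
Each granularity is a \emph{clock}, that is, a proposition that holds at the multiples of its period.
A \emph{pattern} is a partial order on finitely many clocks that says which periods must divide which others.
To isolate the metric information, fix both the pattern and the formula, and take as input only the periods, written in binary.
The obvious algorithm follows the clocks up to the least common multiple of the periods, which takes exponential time.

There are good reasons to expect something better.
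The clocks cannot be reset or stopped, and a fixed formula has a constant amount of memory.
Finding an instant at which a fixed number of clocks have phases in given intervals is integer programming in fixed dimension, which takes polynomial time~\cite{Len83}.
The expectation turns out to be correct only for a thin class of patterns.
Call a pattern \emph{narrow} if every clock is incomparable with at most one other.

\begin{itemize}
\item For a narrow pattern, the periods can always be relaxed: they can be replaced, in polynomial time and preserving satisfiability, by periods bounded in terms of the formula and the pattern (Theorem~\ref{th:narrow}).
This covers every pattern with two clocks.

\item For every other pattern, there is a \emph{qualitative} formula (one without \emph{next}) whose satisfiability is PSPACE-complete (Theorem~\ref{th:pspace}).
Thus no such relaxation exists unless $\mathrm{P}=\mathrm{PSPACE}$.
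For three unconstrained clocks, hardness persists when the periods are within a factor of two of each other.

\item The formula of Theorem~\ref{th:pspace} uses further propositions for the states of an automaton.
If a formula mentions only clocks, its problem lies in the polynomial hierarchy.
For every level of the hierarchy, some qualitative formula over three unconstrained clocks is hard for that level (Theorem~\ref{th:ph}).
\end{itemize}

Both lower bounds rest on one construction.
The ticks of two clocks form a word with a hierarchical structure, in which a position has one digit per level.
A third clock samples this word along an arithmetic progression.
The progression can be chosen so that the digits of the $j$-th sample include $\lfloor j\theta_1\rfloor,\ldots,\lfloor j\theta_k\rfloor$, for any given rationals $\theta_i\in[0,2)$ and exponentially many $j$.
In this sense, three clocks carry arbitrarily many others.

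\paragraph{Outline.}
After a review of related work, Section~\ref{sec:def} defines the problem.
Section~\ref{sec:two} describes the words generated by two clocks, and Section~\ref{sec:narrow} derives the relaxation for narrow patterns.
Section~\ref{sec:three} presents the sampling construction and the PSPACE lower bound.
Section~\ref{sec:pure} treats formulas that mention only clocks.
Section~\ref{sec:concl} lists open questions.

\subsection{Related work}

Furia and Spoletini~\cite{FS09} propose a translation from metric to qualitative formulas for models with \emph{bounded variability}, a notion they study further in~\cite{FS13}.
The results below do not rely on that translation.
As given in Section~5 of their preprint, it retains only the order of the distances and their small differences, which is not always enough.
With variability bound $10$, it has the same output on $p\wedge\Go(p\Rightarrow\Xo^{1000}p)\wedge\Xo^d\neg p$ for $d=1999$ and for $d=2000$.
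Yet the first formula has a model within that bound, and the second has no model.
Divisibility among the distances matters.

Granularities have been encoded in \LTL{} by Combi, Franceschet, and Peron~\cite{CFP04}, and in \LTL{} with periodicity constraints by Demri~\cite{Dem06}.
There the formula is part of the input, so that PSPACE-hardness is inherited from \LTL~\cite{SC85}.
Reachability in timed automata is PSPACE-complete with three clocks~\cite{CY92} and even with two~\cite{FJ15}; those clocks are reset by the automaton and serve as its memory.

The closest result to Theorem~\ref{th:pspace} is due to Lohrey~\cite{Loh11}: it is PSPACE-complete whether the letter-by-letter pairing of two grammar-compressed words belongs to a certain fixed regular language.
There the instance is written in two arbitrary grammars, whereas here it must fit in three arithmetic progressions through $0$.
The last step of the proof uses Barrington's theorem~\cite{Bar89} and the idea of Cai and Furst~\cite{CF91} of expressing a PSPACE computation as a long product of permutations.
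The contrast between Theorems~\ref{th:pspace} and~\ref{th:ph} parallels the one between regular and star-free leaf languages~\cite{HLSVW93}.

Theorem~\ref{th:ph} concerns model checking of a single succinct path, in the sense of Markey and Schnoebelen~\cite{MS03}.
It builds on the theorem of Nguyen and Pak~\cite{NP17} that Presburger sentences of fixed shape are hard for all levels of the polynomial hierarchy.
Their sentences use linear inequalities in several variables.
The reduction given here eliminates addition, at the price of more quantifier alternations.

Two clocks generate Sturmian words, whose standard words and Ostrowski digits are classical~\cite{Lot02}.
The interaction of these words with finite automata is well understood~\cite{HMOSSS24,BKV25}.
In particular, Section~\ref{sec:narrow} adapts the method of composing substitutions in a finite monoid, used by Berth\'e, Karimov, and Vahanwala~\cite{BKV25}, to keep track of the distances between ticks.
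Three clocks generate cubic billiard words, which have been studied from the viewpoint of decidability in~\cite{BKNOVW24}.

\section{Definitions}\label{sec:def}

\subsection{Formulas and words}

A \emph{word} over a finite set of propositions is a sequence $w(0)w(1)\cdots$ of subsets of that set.
\LTL{} formulas are built from propositions with Boolean connectives, \emph{next} $\Xo$, and non-strict \emph{until} $\Uo$; the operators $\Fo$ and $\Go$ are the usual abbreviations.
Formulas are evaluated at position $0$.
A formula is \emph{qualitative} if it does not use $\Xo$.

A position $t$ is a \emph{stuttering step} if $w(t+1)=w(t)$ and $w$ is not constant from $t$ on.
Deleting all stuttering steps of $w$ gives the word $\natural w$.
First-order formulas over words use the order of positions and one unary predicate per proposition.

\begin{proposition}[\cite{Kam68,GPSS80,PW97}]\label{pr:fo}
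For every first-order sentence $\psi$ there is a qualitative formula $\phi$ such that, for all words $w$, $w\models\phi$ iff $\natural w\models\psi$.
\end{proposition}

\subsection{Clocks and patterns}

Let $C$ be a finite nonempty set of propositions, called \emph{clocks}.
An assignment of \emph{periods} $\pi:C\to\nat_{>0}$ defines the \emph{clock word}
\[
w_\pi(t)=\{x\in C \mid \pi(x)\text{ divides }t\}\qquad(t\in\nat).
\]
Clock $x$ \emph{ticks} at $t$ if $x\in w_\pi(t)$.
A formula $\phi$, which may use other propositions too, is \emph{satisfiable under $\pi$} if it has a model whose projection onto $C$ is $w_\pi$.

A \emph{pattern} is a partial order $\Pi=(C,\preceq)$.
The periods $\pi$ \emph{respect} $\Pi$ if $\pi(x)$ divides $\pi(y)$ whenever $x\preceq y$.
The pattern is \emph{narrow} if every clock is incomparable with at most one other.
For fixed $\phi$ and $\Pi$, the problem $\SAT(\phi,\Pi)$ is: given periods $\pi$ in binary that respect $\Pi$, is $\phi$ satisfiable under $\pi$?
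Write $\Pi_3$ for the pattern of three pairwise incomparable clocks.

\begin{example}[The calendar]\label{ex:cal}
Minutes divide hours, hours divide days, and days divide both weeks and ($365$-day) years.
This pattern is narrow, since weeks and years form its only incomparable pair.
Add a clock for elections held every four years, as in~\cite{FS09}.
Weeks are now incomparable with two clocks, and the pattern is no longer narrow.
The complexity bounds below refer to arbitrary periods arranged in such patterns. \exend
\end{example}

The projections onto $C$ of the models of $\phi$ are the words accepted by a B\"uchi automaton computable from $\phi$~\cite{VW94}.
One can guess an accepting lasso of this automaton while storing the time modulo each period, so $\SAT(\phi,\Pi)$ is always in PSPACE.
B\"uchi's congruence for the same automaton gives the following.

\begin{proposition}[\cite{Buc62}]\label{pr:monoid}
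From $\phi$ and $C$ one can compute a finite monoid $M$ and a morphism $\mu:(2^C)^*\to M$ such that, for nonempty $v$, whether $v^\omega$ is the projection of a model of $\phi$ depends only on $\mu(v)$.
\end{proposition}

\section{Words of two clocks}\label{sec:two}

This section collects facts about two clocks that serve both the upper and the lower bounds.

\subsection{One step of Euclid's algorithm}

Let clocks $a$ and $b$ have periods $P$ and $Q$.
They never tick together strictly between $0$ and $\lcm(P,Q)$.
The finite word $T(P,Q)$ lists their ticks in this open interval, in order.
A tick of $a$ is written $a(x,y)$, where $x$ is the time since the previous tick of $b$ and $y$ is the time until the next tick of $b$.
A tick of $b$ is written $b(x,y)$, with $x$ and $y$ measured to the neighboring ticks of $a$.
The word $T(P,P)$ is empty.

\begin{lemma}\label{lem:euclid}
$T(P,Q+P)$ is obtained from $T(P,Q)$ by applying the substitution
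\[
a(x,y)\mapsto a(x,y+P),\qquad b(x,y)\mapsto a(y+Q,x)\;b(x,y)
\]
and appending $a(Q,P)$.
The symmetric statement holds for $T(P+Q,Q)$.
\end{lemma}

\begin{proof}
Both words span $n=P/\gcd(P,Q)$ periods of $b$.
The $k$-th such period starts at $(k-1)Q$ in the old word and at $(k-1)(Q+P)$ in the new one, and these times are congruent modulo $P$.
Hence the ticks of $b$ keep their labels, and $a$ ticks at the same offsets from the start of the period.
The new period contains the old ticks of $a$, whose offsets lie in $(0,Q)$ and whose second labels grow by $P$.
It contains exactly one more, with offset in $[Q,Q+P)$.
If $k<n$ and the period ends with $b(x,y)$, this offset is $Q+P-x=Q+y$.
If $k=n$, it is $Q$.
\end{proof}

\begin{example}
From $T(2,3)=a(2,1)\,b(1,1)\,a(1,2)$ the lemma gives
\[
T(2,5)=a(2,3)\,a(4,1)\,b(1,1)\,a(1,4)\,a(3,2),
\]
which lists the ticks at times $2,4,5,6,8$. \exend
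\end{example}

\subsection{Standard words}

For an integer $D\geq2$, define the \emph{standard words}
\[
s_0=a,\qquad s_1=ab,\qquad s_{\ell+1}=s_\ell^{D}\,s_{\ell-1}\quad(\ell\geq1).
\]

\begin{lemma}\label{lem:standard}
\begin{enumerate}
\item[(i)] Given $D$ in binary and $m\geq1$ in unary, one can compute in polynomial time periods $P<Q\leq2P$ such that $T(P,Q)$, with labels erased, begins with $s_{2m}$.
\item[(ii)] If $L\geq1$ and $0\leq d_\ell<D$ for $1\leq\ell<L$, then $s_{L-1}^{d_{L-1}}\cdots s_1^{d_1}$ is a proper prefix of $s_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\sigma_a$ fix $a$ and map $b$ to $ab$; let $\sigma_b$ fix $b$ and map $a$ to $ba$.
By Lemma~\ref{lem:euclid}, $T(P,Q+P)$ begins with $\sigma_a(T(P,Q))$, and $T(P+Q,Q)$ begins with $\sigma_b(T(P,Q))$.
The composition $\sigma_b^D\circ\sigma_a^D$ maps $a$ to $b^Da$ and $b$ to $(b^Da)^Db$.
By induction, $\sigma_a\circ(\sigma_b^D\circ\sigma_a^D)^m$ maps $a$ to $s_{2m}$ and $b$ to $s_{2m+1}$.
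So start from $(P,Q)=(1,2)$, where $T(P,Q)=a$.
Repeat $m$ times the update $Q:=Q+DP$ followed by $P:=P+DQ$, and finish with $Q:=Q+P$.
Before the last update $Q\leq P$, hence after it $P<Q\leq2P$.

(ii) The case $L=1$ is trivial.
If $u$ is a proper prefix of $s_L$ and $d_L<D$, then $s_L^{d_L}u$ is a proper prefix of $s_L^D$, hence of $s_{L+1}$.
\end{proof}

\section{Relaxing periods in narrow patterns}\label{sec:narrow}

The positive half of the dichotomy is the following.

\begin{theorem}\label{th:narrow}
There is a computable function $f$ with the following property.
Given a formula $\phi$, a narrow pattern $\Pi$, and periods $\pi$ of total bit length $n$ that respect $\Pi$, one can compute in time $f(\phi,\Pi)\cdot n^{O(1)}$ periods $\pi'$ such that:
\begin{itemize}
\item $\pi'$ respects $\Pi$ and all its values are at most $f(\phi,\Pi)$;
\item $\phi$ is satisfiable under $\pi$ iff it is satisfiable under $\pi'$.
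\end{itemize}
In particular, $\SAT(\phi,\Pi)$ is in $\mathrm{P}$.
\end{theorem}

\paragraph{Informal presentation.}
A narrow pattern is a stack of layers with one or two clocks each.
A full cycle of the lower layers acts as the time unit of the next one, so it suffices to handle two clocks.
A finite monoid sees only a finite amount of information about two periods, their \emph{type}.
Each step of Euclid's algorithm acts on types, and every type has a small representative.

\paragraph{Formal presentation.}
Take $M$ and $\mu$ from Proposition~\ref{pr:monoid}, and choose $e\geq1$ with $m^{2e}=m^e$ for all $m\in M$.
For positive integers, let $x\sim y$ if $x=y$, or if $x,y>e$ and $x\equiv y\pmod e$.
This equivalence is compatible with addition, every class $[x]$ has a member at most $2e$, and $m^{x-1}$ depends only on $m$ and $[x]$.

Let $\Gamma$ be the finite alphabet of symbols $a([x],[y])$ and $b([x],[y])$.
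A map $\nu:\Gamma\to M$ assigns to $T(P,Q)$ the product $\nu(T(P,Q))$ of the values of its letters.
The \emph{type} of $(P,Q)$ consists of $[P]$, $[Q]$, and the function $\nu\mapsto\nu(T(P,Q))$ from $M^\Gamma$ to $M$.

\begin{lemma}\label{lem:types}
There is a bound $B$, computable from $M$, such that every pair $(P,Q)$ has the type of a pair with entries at most $B$.
Such a pair can be found in time polynomial in the bit length of $(P,Q)$, up to a factor computable from $M$.
\end{lemma}

\begin{proof}
The substitution $\sigma$ of Lemma~\ref{lem:euclid} induces a substitution on $\Gamma$ that depends only on $[P]$ and $[Q]$.
Moreover,
\[
\nu(T(P,Q+P))=(\nu\circ\sigma)(T(P,Q))\cdot\nu\bigl(a([Q],[P])\bigr).
\]
So the step $(P,Q)\mapsto(P,Q+P)$ acts on types as a computable self-map of a finite set, of size $k$ say.
The same holds for the symmetric step.

Euclid's algorithm shows how to reach $(P,Q)$ from $(d,d)$, where $d=\gcd(P,Q)$, by logarithmically many runs of identical steps.
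Repeated squaring of the two self-maps then yields the type of $(P,Q)$.
This type is reachable in fewer than $k$ steps from the type of $(d,d)$.
Apply these steps to $(d',d')$, where $d'\sim d$ and $d'\leq2e$.
Each step at most doubles the larger entry, so $B=2^{k+1}e$ suffices.
\end{proof}

Fix $m_0,m_a,m_b\in M$.
Let $V(P,Q)$ be the product, over $t=1,\ldots,\lcm(P,Q)-1$, of $m_a$ if $P$ divides $t$, of $m_b$ if $Q$ divides $t$, and of $m_0$ otherwise.

\begin{lemma}\label{lem:value}
For fixed $m_0,m_a,m_b$, the element $V(P,P)$ depends only on $[P]$, and $V(P,Q+P)$ depends only on the type of $(P,Q)$.
\end{lemma}

\begin{proof}
Clearly $V(P,P)=m_0^{P-1}$.
For the second claim, cut the product before each tick of $a$.
By Lemma~\ref{lem:euclid},
\[
V(P,Q+P)=m_0^{P-1}\cdot\nu(T(P,Q))\cdot m_am_0^{P-1},
\]
where $\nu$ maps $a(x,y)$ to $m_am_0^{P-1}$ and $b(x,y)$ to $m_am_0^{x-1}m_bm_0^{y-1}$.
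This $\nu$ is well defined on $\Gamma$ and depends only on $[P]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:narrow}]
In a narrow pattern, being equal or incomparable is an equivalence relation with classes of size at most two.
A clock outside a class is comparable with all its members and cannot lie between two of them.
Hence the classes form layers $C_1\prec\cdots\prec C_r$.

Let $E_i=C_1\cup\cdots\cup C_i$, and let $H_i$ be the least common multiple of the periods in $E_i$, with $E_0=\emptyset$ and $H_0=1$.
Let $v_i$ be the projection onto $E_i$ of $w_\pi(1)\cdots w_\pi(H_i-1)$.
Then $w_\pi=(C\,v_r)^\omega$.

The clocks $a,b$ of layer $C_i$ have periods $PH_{i-1}$ and $QH_{i-1}$ for some integers $P\leq Q$; in a singleton layer, take $a=b$ and $P=Q$.
Cutting $v_i$ before each multiple of $H_{i-1}$ gives
\begin{equation}\label{eq:layer}
\mu(v_i)=\mu(v_{i-1})\cdot V(P,Q),
\end{equation}
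where $m_0=\mu(E_{i-1}\,v_{i-1})$ and $m_x=\mu((E_{i-1}\cup\{x\})\,v_{i-1})$ for $x\in\{a,b\}$.

By Lemmas~\ref{lem:types} and~\ref{lem:value}, we can compute $P',Q'\leq2B$ with $V(P',Q')=V(P,Q)$, and with $P'=Q'$ if $P=Q$.
Define $\pi'$ from the lowest layer up, giving $C_i$ the periods $P'H'_{i-1}$ and $Q'H'_{i-1}$, where $H'_i$ and $v'_i$ are defined from $\pi'$ as above.
These periods respect $\Pi$ and are at most $(2B)^{2r}$.
Induction with \eqref{eq:layer} gives $\mu(v'_i)=\mu(v_i)$ for all $i$, so Proposition~\ref{pr:monoid} shows that satisfiability is preserved.
For fixed $\phi$ and $\Pi$ there are finitely many possible $\pi'$, whence the last claim.
\end{proof}

\section{LTL with three clocks}\label{sec:three}

The negative half of the dichotomy is the following.

\begin{theorem}\label{th:pspace}
For every pattern $\Pi$ that is not narrow, there is a qualitative formula $\phi$ such that $\SAT(\phi,\Pi)$ is PSPACE-complete.
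For $\Pi_3$, the problem remains PSPACE-complete when the largest period is at most twice the smallest.
\end{theorem}

Section~\ref{sec:sample} constructs the sampling progression.
Section~\ref{sec:univ} uses it to make a fixed transducer print any truth table given by a program over the alternating group $A_5$.
Section~\ref{sec:hard} derives the theorem.

\subsection{Sampling a standard word}\label{sec:sample}

\paragraph{Informal presentation.}
Think of the exponents in Lemma~\ref{lem:standard}(ii) as the digits of a position.
Let digit $\ell$ advance by $D\theta$ from each sample to the next.
After $j$ samples it has overflowed $\lfloor j\theta\rfloor$ times.
Since $s_{\ell+1}=s_\ell^Ds_{\ell-1}$, each overflow adds one to digit $\ell+1$ and takes one from digit $\ell-1$.
If digit $\ell-1$ also advances steadily, it can pay for these overflows.
If $D$ is large, no other digit is disturbed, so many such mechanisms can run side by side.

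\paragraph{Detailed construction.}
A \emph{schedule} consists of an integer $J\geq1$ and $k\geq1$ triples $(\theta_i,\alpha_i,\beta_i)$, where $\theta_i\in[0,2)$ is rational, $\alpha_i\in\{2,3\}$, and $\beta_i\in\{0,1\}$.
All numbers are in binary.
Let $K$ be the product of the denominators of the $\theta_i$, and use the standard words with $D=6JK$.
For $1\leq j\leq J$, put $f_i(j)=\lfloor j\theta_i\rfloor$ and
\begin{align}
U_i(j)&= s_{4i-1}^{\,f_i(j)}\;\;s_{4i-2}^{\,D(j\theta_i-f_i(j))+\beta_ij}\;\;s_{4i-3}^{\,\alpha_ij-f_i(j)},\label{eq:segment}\\
u_j&=U_k(j)\,U_{k-1}(j)\cdots U_1(j).\nonumber
\end{align}
Let $n_\ell$ be the number of letters $b$ in $s_\ell$, and define
\begin{equation}\label{eq:N}
N=\sum_{i=1}^k\Bigl((D\theta_i+\beta_i)\,n_{4i-2}+\alpha_i\,n_{4i-3}\Bigr).
\end{equation}
This is a positive integer, computable from the schedule in polynomial time.

\begin{lemma}\label{lem:sample}
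For $1\leq j\leq J$, all exponents in \eqref{eq:segment} are integers in $[0,D)$, and $u_j$ is the prefix of $s_{4k}$ that ends with its $(jN)$-th letter $b$.
\end{lemma}

\begin{proof}
Write $f$ for $f_i(j)$.
Since $0\leq f\leq2j-1$, the first exponent is below $2J$ and the third lies between $1$ and $3J$.
The number $j\theta_i-f$ is a multiple of $1/K$ in $[0,1)$.
Hence $D(j\theta_i-f)$ is a multiple of $6J$ between $0$ and $D-6J$, and the second exponent is below $D$.

By Lemma~\ref{lem:standard}(ii), with exponent $0$ at the levels divisible by $4$, $u_j$ is a proper prefix of $s_{4k}$.
It ends with a positive power of $s_1=ab$, hence with $b$.
The number of letters $b$ in $U_i(j)$ is
\[
f\cdot(n_{4i-1}-Dn_{4i-2}-n_{4i-3})+j\cdot\bigl((D\theta_i+\beta_i)n_{4i-2}+\alpha_in_{4i-3}\bigr).
\]
The first term vanishes by the recurrence for standard words.
Summing over $i$ gives $jN$.
\end{proof}

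\begin{example}
Take $J=3$ and the single triple $(\frac12,2,0)$.
Then $D=36$, $(n_1,n_2,n_3)=(1,36,1297)$, and $N=650$.
The prefixes that end with letter $b$ number $650$, $1300$, and $1950$ are
\[
u_1=s_2^{18}s_1^2,\qquad u_2=s_3\,s_1^3,\qquad u_3=s_3\,s_2^{18}s_1^5.
\]
The exponent of $s_3$ in $u_j$ is $\lfloor j/2\rfloor$. \exend
\end{example}

\subsection{A universal transducer}\label{sec:univ}

A \emph{program} with $n$ variables is a list of instructions $(i,\gamma_0,\gamma_1)$, where $0\leq i<n$ and $\gamma_0,\gamma_1\in A_5$; the number $n$ is given in unary.
On an input $y\in[0,2^n)$ with bits $y_0,\ldots,y_{n-1}$, least significant first, such an instruction yields $\gamma_{y_i}$.
The program yields the product of these values.

The permutations $g=(1\,2)(3\,4)$ and $h=(1\,3\,5)$ have orders $2$ and $3$, and their product has order $5$.
They generate the simple group $A_5$.
Let $\eta:\{a,b\}^*\to A_5$ be the morphism with $\eta(a)=h$ and $\eta(b)=h^{-1}g$.

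The finite transducer $\mathcal T$ reads a word over the clocks $a,b,c$, skipping position $0$.
It stores the image under $\eta$ of the sequence of ticks of $a$ and $b$ read so far, taking $a$ first in case of a tie.
Call a position where $b$ and $c$ both tick a \emph{sample}.
The transducer counts samples modulo $6$, and it outputs the stored element after reading samples number $1,7,13,\ldots$

\begin{lemma}\label{lem:univ}
Given a program that computes $F:[0,2^n)\to A_5$, one can compute in polynomial time periods for $a,b,c$ under which the first $2^n$ outputs of $\mathcal T$ are $F(0),F(1),\ldots,F(2^n-1)$.
One may also impose either one of these conditions:
\begin{enumerate}
\item[(i)] the period of $b$ divides that of $c$;
\item[(ii)] the largest period is at most twice the smallest.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the constants $g$ and $h$ and the expressions $g^{y_i}hg^{-y_i}$ \emph{elementary}.
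Every constant of $A_5$ is a product of elementary expressions.
The product $g^{y_i}hg^{-y_i}h^{-1}$ is $1$ if $y_i=0$, and it is $\zeta=ghg^{-1}h^{-1}\neq1$ if $y_i=1$.
As $A_5$ is finite and simple, $\gamma_1\gamma_0^{-1}$ is a product of conjugates of $\zeta$.
In that product, replace $\zeta$ by $g^{y_i}hg^{-y_i}h^{-1}$, and then multiply by $\gamma_0$ on the right.
This expresses the instruction $(i,\gamma_0,\gamma_1)$ by a bounded number of elementary expressions.
So we may assume that $F$ is a product of $k\geq1$ elementary expressions, numbered from right to left.

Form the schedule with $J=6\cdot2^n$ and one triple per expression:
\[
g:\ (0,3,0),\qquad h:\ (0,2,1),\qquad g^{y_i}hg^{-y_i}:\ \Bigl(\frac1{6\cdot2^i},2,1\Bigr).
\]
We have $\eta(s_0)=h$ and $\eta(s_1)=g$.
Since $6$ divides $D$, induction gives $\eta(s_\ell)=h$ for even $\ell$ and $\eta(s_\ell)=g$ for odd $\ell$.
Let $j=6y+1$ with $0\leq y<2^n$.
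For a triple $(\theta,\alpha,\beta)$ and $f=\lfloor j\theta\rfloor$, the number $D(j\theta-f)$ is a multiple of $6$.
Hence $\eta$ maps the word \eqref{eq:segment} to $g^fh^\beta g^{\alpha-f}$.
For the first two kinds of triples this is $g$ and $h$, respectively.
For the third, $f=\lfloor y/2^i\rfloor\equiv y_i\pmod2$, so it is $g^{y_i}hg^{-y_i}$.
Therefore
\begin{equation}\label{eq:out}
\eta(u_{6y+1})=F(y).
\end{equation}

Take $P,Q$ from Lemma~\ref{lem:standard}(i) so that $T(P,Q)$ begins with $s_{4k}$, and take $N$ from \eqref{eq:N}.
Give $a,b,c$ the periods
\[
(P,\;Q,\;NQ)\ \text{ for (i)},\qquad\bigl((N+1)P,\;(N+1)Q,\;NQ\bigr)\ \text{ for (ii)}.
\]
In both cases the ticks of $a$ and $b$ begin with $s_{4k}$, without ties, and the $j$-th sample is the $(jN)$-th tick of $b$.
By Lemma~\ref{lem:sample}, $\mathcal T$ stores $\eta(u_j)$ after the $j$-th sample, for $j\leq J$.
The claim follows from \eqref{eq:out}.
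\end{proof}

\subsection{Hardness for polynomial space}\label{sec:hard}

\begin{proposition}[\cite{Bar89}]\label{pr:barr}
Every $5$-cycle is a commutator of two $5$-cycles.
Given a $5$-cycle $\sigma$ and a Boolean circuit of fan-in two and depth $d$, one can construct a program that yields $\sigma$ on accepted inputs and $1$ on the others, in time polynomial in $2^d$ and the size of the circuit.
\end{proposition}

The next lemma is a form of the theorem of Cai and Furst~\cite{CF91}, with an added end marker.
Fix a $5$-cycle $\sigma_0$.

\begin{lemma}\label{lem:qbf}
From a quantified Boolean sentence one can construct in polynomial time a program with $3m+1$ variables, for some $m$, whose function $F$ has two properties.
First, $F(y)=g$ iff $y\geq8^m$.
Second, $F(0)\cdots F(8^m-1)$ equals $\sigma_0$ if the sentence is true and $1$ otherwise.
\end{lemma}

\begin{proof}
We may assume that the sentence is $\exists z_1\forall z_2\cdots\exists z_{m-1}\forall z_m\,\psi$, with $\psi$ in conjunctive normal form.
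For bit strings $z$, let $\val(z)=\psi(z)$ if $|z|=m$, and $\val(z)=\neg(\val(z0)\wedge\val(z1))$ if $|z|<m$.
The truth value of the sentence is $\val(\epsilon)$.

For each $5$-cycle $\sigma$, fix $5$-cycles $\rho,\tau$ with $\rho\tau\rho^{-1}\tau^{-1}=\sigma^{-1}$.
Then
\[
\sigma^{\val(z)}=\sigma\cdot\rho^{\val(z0)}\cdot\tau^{\val(z1)}\cdot(\rho^{-1})^{\val(z0)}\cdot(\tau^{-1})^{\val(z1)}\cdot1\cdot1\cdot1 .
\]
Expand a constant factor into itself followed by seven factors $1$.
After $m$ rounds, $\sigma_0^{\val(\epsilon)}$ has become a product $F(0)\cdots F(8^m-1)$.
Each factor is a $5$-cycle or $1$, so it differs from $g$.
Put $F(y)=g$ for $y\geq8^m$.

For $y<8^m$, factor number $y$ is a constant or has the form $\sigma^{\psi(z)}$.
A fixed finite automaton reading the $m$ octal digits of $y$ determines which case holds, together with the constant or $\sigma$.
In the second case, each bit of $z$ is a function of the corresponding digit.
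Compose the transitions of this automaton in a balanced tree, and evaluate $\psi$ by balanced trees too.
This gives, for each $\gamma\in A_5$, a circuit of depth $O(\log(m+|\psi|))$ that tests $F(y)=\gamma$.
Since $\gamma$ is a product of $5$-cycles, Proposition~\ref{pr:barr} gives a program that yields $\gamma$ if the test succeeds and $1$ otherwise.
Concatenate these $60$ programs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pspace}]
Only hardness remains to be shown; we reduce from the truth of quantified Boolean sentences~\cite{SM73}.
Let $\mathcal A$ be the deterministic finite automaton that runs $\mathcal T$ and multiplies its outputs up to, but excluding, the first $g$.
It then enters a sink state, which is $q_{\mathrm{yes}}$ iff the product is $\sigma_0$.
Lemmas~\ref{lem:qbf} and~\ref{lem:univ} turn a sentence into three periods under which $\mathcal A$ reaches $q_{\mathrm{yes}}$ iff the sentence is true.
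The automaton ignores empty letters, so we may double all periods.
Every nonempty letter is then followed by an empty one.

Let $q_0$ be the initial state and $\delta$ the transition function of $\mathcal A$.
Use the states as propositions.
For $Y\subseteq\{a,b,c\}$, let $[Y]$ say that $Y$ is exactly the set of these three clocks that tick now.
Let $\phi$ be the qualitative formula
\begin{align*}
&q_0\;\wedge\;\Fo q_{\mathrm{yes}}\;\wedge\;\Go(\text{exactly one state holds})\\
\wedge\;&\bigwedge_{q}\Go\Bigl(q\wedge[\emptyset]\Rightarrow q\Uo(q\wedge\neg[\emptyset])\Bigr)\\
\wedge\;&\bigwedge_{q,\;Y\neq\emptyset}\Go\Bigl(q\wedge[Y]\Rightarrow(\neg[\emptyset])\Uo([\emptyset]\wedge\delta(q,Y))\Bigr).
\end{align*}
Under the doubled periods, the second line says that the state is unchanged after an empty letter.
The third says that it follows $\delta$ after a nonempty one.
Thus $\phi$ is satisfiable under these periods iff $\mathcal A$ reaches $q_{\mathrm{yes}}$.
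With condition (ii) of Lemma~\ref{lem:univ}, this proves the claim for $\Pi_3$.

Now let $\Pi$ be any pattern that is not narrow.
It has a clock $a$ incomparable with two other clocks $b,c$, named so that $c\not\preceq b$.
Take the doubled periods $p_a,p_b,p_c$ obtained with condition (i), and define
\[
\pi(x)=\lcm\{p_y\mid y\in\{a,b,c\},\ y\preceq x\},
\]
where $\lcm\,\emptyset=1$.
These periods respect $\Pi$.
They agree with $p_a,p_b,p_c$ on $a,b,c$, because $p_b$ divides $p_c$.
The formula $\phi$ mentions no other clock, so the reduction carries over.
\end{proof}

The hard instances under condition (ii) have bounded variability in the sense of~\cite{FS09}.
Each clock ticks at most twice in a window as long as the largest period, and the propositions of $\phi$ change only on entering or leaving a tick.
Such a window therefore contains at most $12$ non-stuttering steps.

\section{Formulas that mention only clocks}\label{sec:pure}

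If $\phi$ mentions only clocks, satisfiability under $\pi$ simply means $w_\pi\models\phi$.
No proposition is then available to store an element of $A_5$.
Three clocks still give hard problems.

\begin{theorem}\label{th:ph}
If $\phi$ mentions only clocks, then $\SAT(\phi,\Pi)$ lies in the polynomial hierarchy, for every pattern $\Pi$.
For every $m\geq1$ there is a qualitative formula $\phi_m$ that mentions only three clocks, such that $\SAT(\phi_m,\Pi_3)$ is $\Sigma_m^{\mathrm P}$-hard.
Likewise, there is a fixed first-order sentence whose truth in $(\nat,<,p\nat,q\nat,r\nat)$, given $p,q,r$ in binary, is $\Sigma_m^{\mathrm P}$-hard.
\end{theorem}

With two clocks, all these problems are in $\mathrm P$ by Theorem~\ref{th:narrow} and the translation of first-order sentences into \LTL~\cite{Kam68,GPSS80}.

\paragraph{Informal presentation.}
Reading the digits of a sample requires telling $D$ copies of a standard word from $D+1$ copies.
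A fixed first-order formula can do this if the ticks of $a$ are marked alternately as even and odd.
Two clocks with odd periods $p$ and $p+2$ provide such marks: they alternate between ticking together and ticking one step apart in a given order.
The third clock plays the role of $b$, and its coincidences with the first clock are the samples.
This yields any fixed number of \emph{square waves} $j\mapsto\lfloor j\theta\rfloor\bmod2$.
Finally, one square wave can evaluate a linear inequality among the digits of $j$.

\subsection{Many square waves from three clocks}

Call a first-order formula \emph{tick-based} if its variables range over positions with nonempty letters, and it refers only to their letters, their order, and whether two of them are adjacent in time.

\begin{lemma}\label{lem:waves}
For every $k\geq1$ there are tick-based formulas $S(t),W_1(t),\ldots,W_k(t)$ over three clocks with the following property.
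Given $J\geq1$ and rationals $\theta_1,\ldots,\theta_k\in[0,2)$, one can compute in polynomial time three periods greater than $1$ such that, for all $1\leq j\leq J$, the $j$-th position satisfying $S$ satisfies $W_i$ iff $\lfloor j\theta_i\rfloor$ is even.
\end{lemma}

\begin{proof}
Form a schedule from $J$ and the $\theta_i$, with all $\beta_i=0$ and with $\alpha_i=2$ for $i>1$.
Since $n_1=1$, we can choose $\alpha_1\in\{2,3\}$ so that the number $N$ in \eqref{eq:N} is odd.
Take $P,Q$ from Lemma~\ref{lem:standard}(i) so that $T(P,Q)$ begins with $s_{4k+2}$.

\emph{The periods.}
Put $d=2P^2+1$, $p=dN$, and $A=p(p+2)/2$.
Let $q$ be the least integer such that $q\geq AQ/P$ and $q\equiv d\pmod p$.
The clocks $c_1,c_2,c_3$ have periods $p$, $p+2$, and $q$.

Call a positive time an \emph{even $a$} if $c_1$ and $c_2$ tick there.
Call it an \emph{odd $a$} if $c_2$ ticks there and $c_1$ ticked one step earlier.
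As $p$ is odd, $p$ and $p+2$ are coprime.
So the even $a$'s are the times congruent to $0$ modulo $2A$, and the odd $a$'s are those congruent to $(p+2)(p+1)/2=A+A/p$.
The $i$-th $a$ therefore has the parity of $i$, and it occurs at time $iA$ or $iA+A/p$ accordingly.
Call any other positive time at which $c_3$ ticks a $b$.
Let $u$ be the resulting word over $\{a,b\}$.

Measure time in units of $A/P$.
The $i$-th $a$ occurs at $iP$ plus a nonnegative delay of at most $P/p$.
Since $0\leq q-AQ/P<p$, the $j$-th tick of $c_3$ occurs at $jQ$ plus a nonnegative delay of at most $2jP/(p+2)$.
For the ticks listed in $T(P,Q)$ we have $j<P$, so their delays are below $1$.
Without delays, they occur at distinct integer times before $\lcm(P,Q)$, and all other ticks occur at $\lcm(P,Q)$ or later.
Hence $u$ begins with $T(P,Q)$, and so with $s_{4k+2}$.

Let $S(t)$ say that $t>0$ and that $c_1$ and $c_3$ tick at $t$.
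We have $\gcd(p,q)=d$, so $\lcm(p,q)=Nq$.
By Lemma~\ref{lem:sample}, for $j\leq J$ the $j$-th position satisfying $S$ carries the last letter of the prefix $u_j$ of $u$.
It remains to define $W_i$ in first-order logic over $u$.
The even and odd marks let us express the parity of the number of $a$'s in any factor.

\emph{The blocks.}
For $1\leq\ell\leq4k+2$, factor $s_{4k+2}$ into \emph{blocks of level $\ell$}, each of them \emph{long} (equal to $s_\ell$) or \emph{short} (equal to $s_{\ell-1}$), as follows.
The top level has a single long block.
A long block of level $\ell+1$ splits into $D$ long blocks and one short block of level $\ell$.
A short block of level $\ell+1$ becomes one long block of level $\ell$.
At each level, every short block is preceded by a long one.
Every block has an odd number of $a$'s, because this holds for $s_0$ and $s_1$ and $D$ is even.

These blocks can be recovered from the bottom up.
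At level $1$, each $a$ starts a block, which is short iff the next letter is $a$.
To pass from level $\ell$ to level $\ell+1$, cut after every short block, and call the pieces that end in a short block \emph{groups}.
There are two kinds of groups.
\begin{itemize}
\item A group $s_\ell^Ds_{\ell-1}$ has an odd number of $a$'s. It is one long block of level $\ell+1$.
\item A group $s_\ell^{D+1}s_{\ell-1}$ has an even number of $a$'s. Its first block is a short block of level $\ell+1$, and the rest is a long one.
\end{itemize}
Distinguishing the two kinds by parity gives, by induction on $\ell$, first-order formulas for ``a block of level $\ell$ starts here'' and ``that block is short''.
These formulas do not depend on $D$.

On $u$, the formulas may fail near the end of the prefix $s_{4k+2}$ and beyond it.
At level $1$ they identify all blocks of this prefix except possibly the last.
Passing to level $\ell+1$ loses at most one incomplete group, which has at most $2|s_{\ell+1}|$ letters.
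The total loss up to level $4k$ is at most $2\sum_{\ell=1}^{4k}|s_\ell|\leq4|s_{4k}|$ letters, whereas $|s_{4k+2}|\geq36|s_{4k}|$.
So all blocks of levels $1,\ldots,4k$ inside the prefix $s_{4k}$ are identified correctly.

\emph{The digits.}
Write $u_j=s_{4k-1}^{d_{4k-1}}\cdots s_1^{d_1}$ according to \eqref{eq:segment}, so that $d_{4i-1}=\lfloor j\theta_i\rfloor$ and all $d_\ell<D$.
Let $o$ be the position of $u$ just after $u_j$, and let $o_\ell$ be the start of the level-$\ell$ block that contains $o$.
We claim that this block is long and is preceded exactly by $s_{4k-1}^{d_{4k-1}}\cdots s_\ell^{d_\ell}$.
For $\ell=4k$, this holds because $u_j$ is a proper prefix of $s_{4k}$.
Suppose it holds for $\ell+1$.
Since $d_\ell<D$ and $s_{\ell-1}^{d_{\ell-1}}\cdots s_1^{d_1}$ is a proper prefix of $s_\ell$, position $o$ lies in long sub-block number $d_\ell+1$.
This proves the claim for $\ell$.

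The factor from $o_{4i}$ up to, but excluding, $o_{4i-1}$ thus consists of $\lfloor j\theta_i\rfloor$ copies of $s_{4i-1}$.
Let $W_i$ say that this factor has an even number of $a$'s.
\end{proof}

\subsection{Linear inequalities from square waves}

\begin{proposition}[{\cite[Theorem 1.5]{NP17}}]\label{pr:np}
For every $m\geq1$ there are a fixed quantifier prefix $\mathsf Q_1x_1\cdots\mathsf Q_nx_n$ and a fixed Boolean combination $\Phi$ of inequalities $\lambda_0+\lambda_1x_1+\cdots+\lambda_nx_n\geq0$ with the following property.
Given the integer coefficients in binary, deciding $\mathsf Q_1x_1\cdots\mathsf Q_nx_n\,\Phi$ over $\mathbb Z$ is $\Sigma_m^{\mathrm P}$-hard.
\end{proposition}

We may let all variables range over $[0,B)$ instead, with $B\geq1$ given in binary.
Indeed, when the numbers of variables and inequalities are fixed, quantifier elimination produces coefficients, constants, and a least common multiple of the moduli that all have polynomial bit length~\cite{Opp78}.
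So a witness or counterexample for $x_i$, if one exists, can be chosen with bit length polynomial in that of the coefficients and of $x_1,\ldots,x_{i-1}$.
This gives successive bounds $|x_i|\leq B_i$ of polynomial bit length that preserve truth.
Add them to $\Phi$ as $2n$ further inequalities guarding the quantifiers, and shift the variables.

\begin{proof}[Proof of Theorem~\ref{th:ph}]
The word $w_\pi$ repeats after the least common multiple of the periods, so every \emph{until} that holds has a witness within that distance.
A fixed formula thus unfolds into a fixed number of quantifiers over integers of polynomial bit length, followed by comparisons and divisibility tests.
This proves the upper bound.

For the lower bound, take a sentence of Proposition~\ref{pr:np} over $[0,B)$, with coefficients of absolute value at most $\Lambda$.
Put
\[
H=(n+1)B(\Lambda+1),\qquad R=4(n+1)H,\qquad J=2R^n.
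\]
Represent a tuple $x\in[0,B)^n$ by the number $j=\sum_{i=0}^nx_iR^{n-i}$, where $x_0=1$.
We use a fixed number of square waves, which we treat as unary predicates on the numbers $j\geq1$ and need to be correct only for $j\leq J$.

\emph{Inequalities.}
Consider an inequality $\lambda(x)\geq0$ of $\Phi$.
Let $\lambda'_0=\lambda_0+\frac12$ and $\lambda'_i=\lambda_i$ for $i\geq1$.
Let $\theta\in[0,2)$ be congruent modulo $2$ to $H^{-1}\sum_{i=0}^n\lambda'_iR^{i-n}$.
If $j$ represents $x$, then
\[
j\theta\equiv\frac1H\sum_{i,i'=0}^n\lambda'_i\,x_{i'}R^{i-i'}\pmod2.
\]
The terms with $i>i'$ contribute even integers, since $2H$ divides $R$.
Those with $i<i'$ contribute at most $(n+1)^2B(\Lambda+1)/(HR)=1/(4H)$ in absolute value.
Those with $i=i'$ contribute $(\lambda(x)+\frac12)/H$, where $\lambda(x)$ is an integer with $|\lambda(x)|<H$.
Hence, modulo $2$, $j\theta$ lies in $(0,1)$ if $\lambda(x)\geq0$ and in $(-1,0)$ otherwise.
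In other words, $\lambda(x)\geq0$ iff $\lfloor j\theta\rfloor$ is even.

\emph{Quantifiers.}
Add the waves with $\theta=1/Z$ for $Z=R^{n-i+1}$ and $Z=BR^{n-i}$, where $1\leq i\leq n$.
The interval $[R^n,2R^n)$ is definable as the first maximal interval on which the wave for $Z=R^n$ is odd.
Restrict all quantifiers to this interval; values of the predicates beyond $J$ are then irrelevant.

Write $j\approx_Zj'$ for $\lfloor j/Z\rfloor=\lfloor j'/Z\rfloor$.
This relation is definable, as it holds iff the wave for $Z$ is constant from $j$ to $j'$.
Two numbers have the same base-$R$ digits $x_0,\ldots,x_{i-1}$ iff they are related by $\approx_{R^{n-i+1}}$.
Since $B$ divides $R$, digit $x_i$ of $j$ is below $B$ iff
\[
\forall j'\leq j\;\bigl(j'\approx_{R^{n-i+1}}j\;\Rightarrow\;j'\approx_{BR^{n-i}}j\bigr).
\]
Replace $\mathsf Q_ix_i$ by the same quantifier over numbers $j_i$ whose digit $x_i$ is below $B$ and which, if $i>1$, share the digits $x_0,\ldots,x_{i-1}$ with $j_{i-1}$.
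Replace each inequality by its wave, evaluated at $j_n$.
The new sentence has the same truth value as the original one, and its text does not depend on the coefficients or on $B$.

\emph{Back to clocks.}
By Lemma~\ref{lem:waves}, relativizing this sentence to $S$ and substituting the formulas $W_i$ for the waves gives a fixed tick-based sentence $\psi_m$.
The same lemma computes, in polynomial time, periods $\pi$ such that $w_\pi\models\psi_m$ iff the given sentence is true.
This proves the first-order claim.

All three periods exceed $1$, so consecutive equal letters of $w_\pi$ are empty.
Passing to $\natural w_\pi$ only shortens each run of empty letters to one letter, which preserves the order and adjacency of ticks.
Thus $w_\pi\models\psi_m$ iff $\natural w_\pi\models\psi_m$, and Proposition~\ref{pr:fo} provides the qualitative formula $\phi_m$.
\end{proof}

\section{Conclusion and future work}\label{sec:concl}

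For periodic granularities with a common origin, the divisibility pattern decides whether metric information can be relaxed.
Unless $\mathrm P=\mathrm{PSPACE}$, the narrow patterns are exactly those for which every fixed formula admits a polynomial-time replacement of binary periods by bounded ones.
In the other patterns, three periods can encode an entire polynomial-space computation for one fixed automaton.
Both halves of the proof work with automata, so the dichotomy also holds for acceptance of the clock word by a fixed B\"uchi automaton.

The following questions are left open.
\begin{itemize}
\item For formulas that mention only clocks, Theorem~\ref{th:ph} is sharp in the number of clocks but does not classify patterns.
The smallest unresolved case is the one formed by weeks, years, and elections in Example~\ref{ex:cal}.
\item The function $f$ in Theorem~\ref{th:narrow} grows very quickly, and its best possible growth is not determined here.
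\item The lower bounds need no offsets.
It remains to extend the upper bound to granularities with offsets or with several events per period.
\end{itemize}

\end{document}
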